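# A short proof of Chua's target-following bound for symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** C. B. Chua showed that his target-following algorithm for symmetric cone programming, started from any pair of primal-dual strictly feasible solutions, approximates a prescribed point of the central path to a fixed accuracy in $O(\sqrt r)$ iterations up to a logarithmic factor. Here $r$ is the rank of the cone, and the factor measures the initial loss of centrality and the change in duality gap. We give a short proof of this theorem, for the same algorithm. The effect of a full step is split into a term whose eigenvalues lie below the target weights and a positive semidefinite term of small trace. Comparing traces then gives both strict feasibility and a quadratic error bound in the $\ell_1$-norm. The square roots of the targets are placed explicitly on two line segments.

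*2020 Mathematics Subject Classification.* 90C25; 90C51; 17C20.

*Key words and phrases.* Symmetric cone programming; target-following algorithm; weighted analytic centers; eigenvalue monotonicity.

## 1. Introduction

Let $\Omega$ be the open symmetric cone of a Euclidean Jordan algebra $\mathfrak J$ of rank $r$, with identity $\mathbf e$ and trace inner product. We study the primal-dual pair

$$\sup\Big\{\sum_{j=1}^m b_jy_j:\ \sum_{j=1}^m y_j\mathbf a_j+\mathbf x=\mathbf c,\ \mathbf x\in cl(\Omega)\Big\},\tag{1.1a}$$

$$\inf\big\{\langle\mathbf c,\mathbf s\rangle:\ \langle\mathbf a_j,\mathbf s\rangle=b_j\ (1\le j\le m),\ \mathbf s\in cl(\Omega)\big\}.\tag{1.1b}$$

A feasible pair $(\mathbf x,\mathbf s)$ is *strictly feasible* if $\mathbf x,\mathbf s\in\Omega$. For $\mathbf x\in\Omega$ and $\mathbf s\in\mathfrak J$, we write $\lambda(\mathbf x,\mathbf s)$ for the vector of eigenvalues of $\mathcal P_{\mathbf x^{1/2}}\mathbf s$ in nondecreasing order, where $\mathcal P$ is the quadratic representation. The central path consists of the strictly feasible pairs for which $\lambda(\mathbf x,\mathbf s)$ is a multiple of the all-ones vector $\mathbf 1$.

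A target-following algorithm steers $\lambda(\mathbf x,\mathbf s)$ along a list of *weight sequences*, that is, vectors $\omega$ with $0<\omega_1\le\dots\le\omega_r$. The approach goes back to S. Mizuno [9] for linear complementarity problems, and to B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial [8] for linear programming. J. F. Sturm and S. Zhang [12] used eigenvalues as targets in semidefinite programming. C. B. Chua developed algorithms that can start far from the central path, first for semidefinite programming [1] and then for all symmetric cones [2, 3].

In this paper, we reprove the main complexity theorem of [3], stated there as Theorem 2 and again as Theorem 11. No result of [3] is used in the proof. In particular, we do not need the bijectivity of the target map [3, Theorem 1], and we do not revisit it.

### 1.1. Linear programming revisited

The idea is already visible when $\Omega=\mathbb R^r_{++}$. Put $\lambda_i=x_is_i$, and scale the coordinates so that $x_i=d_i:=\sqrt{\lambda_i/\omega_i}$ and $s_i=\omega_id_i$. A full Newton step for the equations $x_is_i=\omega_i$ gives $s_i^+=\omega_i(2u_i-x_i^+)$, where $u_i=\frac12(d_i^{-1}+d_i)\ge1$. Hence

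$$x_i^+s_i^+=\omega_i\,x_i^+(2-x_i^+)+2\omega_i\,x_i^+(u_i-1).$$

The first term is at most $\omega_i$, and the second is of second order in $d_i-1$. The new products can therefore overshoot their targets only slightly. Since the primal and dual directions are orthogonal, the products sum to exactly $\sum_i\omega_i$. The total undershoot thus equals the total overshoot, and is small as well.

This argument needs only a one-sided inequality and a sum. For that reason it survives when the variables do not commute.

### 1.2. Extension to symmetric cone programming

For weight sequences $\lambda$ and $\omega$, let

$$\chi(\lambda,\omega)=\sum_{i=1}^r\frac{(\omega_i-\lambda_i)^2}{\lambda_i}.$$

Chua's search direction is recalled in Section 3.1. It satisfies the following estimate.

**Proposition 1.** *Let $(\mathbf x,\mathbf s)$ be strictly feasible, and let $\omega$ be a weight sequence with $\chi:=\chi(\lambda(\mathbf x,\mathbf s),\omega)<2\omega_1$. Then a full step towards $\omega$ gives a strictly feasible pair $(\mathbf x^+,\mathbf s^+)$ with*

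$$\|\lambda(\mathbf x^+,\mathbf s^+)-\omega\|_1\le\chi .$$

Repeating such steps gives Algorithm 1 of Section 3.2. It is Algorithm 2 of [3], except that we allow more freedom in choosing the scaling at each step.

**Theorem 1.** *Let $\beta\in(0,1)$ and $\widehat\mu>0$, and let $(\widehat{\mathbf x},\widehat{\mathbf s})$ be strictly feasible for (1.1). Put*

$$\widehat\lambda=\lambda(\widehat{\mathbf x},\widehat{\mathbf s}),\qquad \mu=\frac{\langle\widehat{\mathbf x},\widehat{\mathbf s}\rangle}{r},\qquad L=\log\frac{\mu}{\widehat\lambda_1}.$$

*There are weight sequences $\omega^0=\widehat\lambda,\ \omega^1,\dots,\omega^N=\widehat\mu\mathbf 1$, admissible in Algorithm 1, with*

$$N\le2+20\sqrt{\frac r\beta}\left(\sqrt{2L(L+2)}+\Big|\log\frac{\mu}{\widehat\mu}\Big|\right),\tag{1.2}$$

*such that, for every choice of scalings, all iterates are strictly feasible and the output satisfies $\|\mathcal P_{\mathbf x^{1/2}}\mathbf s-\widehat\mu\mathbf e\|\le\beta\widehat\mu$.*

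Since $\sqrt{L(L+2)}\le L+\log4$, for fixed $\beta$ this gives

$$N=O\left(\sqrt r\left(\log\frac{4\langle\widehat{\mathbf x},\widehat{\mathbf s}\rangle}{r\lambda_1(\mathcal P_{\widehat{\mathbf x}^{1/2}}\widehat{\mathbf s})}+\Big|\log\frac{\langle\widehat{\mathbf x},\widehat{\mathbf s}\rangle}{r\widehat\mu}\Big|\right)\right),\tag{1.3}$$

which is Chua's bound. The factor 4 is explicit in [3, Corollary 1] and is suppressed in the $O$-notation of the theorem deduced from that corollary. It matters only as $L\to0$, and Remark 2 shows that it cannot simply be dropped there.

### 1.3. Comparison with existing proofs

The analysis of one step in [3] introduces $r$ auxiliary primal-dual pairs, one for each face in a flag, and estimates each by a lemma of S. H. Schmieta and F. Alizadeh [11]. It returns to the original pair through a triangular factorization and a weighted Hoffman–Wielandt inequality, proved by majorization. Feasibility follows from a continuity argument. The targets come from a curve with up to $r$ pieces, whose length is found by integration and converted into a step count by a discretization lemma.

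Here the auxiliary pairs, the factorization and the weighted inequality are replaced by Lemma 1, which amounts to completing a square. Feasibility comes from the same estimate as convergence, and the targets are given by a formula. Beyond the basic calculus of Jordan algebras, we use two classical facts: eigenvalues are monotone, and quadratic representations of invertible elements preserve rank.

Among related works, [1] relies on Cholesky factorization and [2] on T-algebras. The analysis in [2] is described in [3] as the more involved one. The recent method of M. E.-Nagy, Yu. Nesterov and P. R. Rigó [4] follows targets in a parabolic target space. It is a different algorithm, analyzed by self-concordance.

The algorithm, the operator $\mathcal M$ below, and the plan of centering before moving along the central path are Chua's. Three devices come from the linear programming analysis of Jansen et al. [8]: the measure $\chi$ (up to normalization), the use of the sum and difference of the scaled directions, and the use of square roots of weights. Our contribution is the one-sided estimate of Lemma 1, the trace argument built on it, and the direct count of targets.

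### 1.4. Organization of paper

Section 2 proves the eigenvalue inequality. Section 3 describes the algorithm and proves Proposition 1. Section 4 constructs the targets and proves Theorem 1. The appendix states the standard facts (J1)–(J5) that we use, and checks that Chua's scalings are among those allowed here.

## 2. An eigenvalue inequality for symmetric cones

We write $\mathbf y\preceq\mathbf z$ if $\mathbf z-\mathbf y\in cl(\Omega)$, and $\lambda_1(\mathbf y)\le\dots\le\lambda_r(\mathbf y)$ for the eigenvalues of $\mathbf y$. The identity component of the automorphism group of $\Omega$ is denoted by $\mathsf G$. Unmarked norms are Euclidean, and square roots of vectors are taken entrywise.

Given a Jordan frame $\mathsf C=(\mathbf c_1,\dots,\mathbf c_r)$ and a weight sequence $\omega$, put $\mathbf c_{j:r}=\mathbf c_j+\dots+\mathbf c_r$, $\omega_0=0$, and

$$\mathcal M=\sum_{j=1}^r(\omega_j-\omega_{j-1})\,\mathcal P_{\mathbf c_{j:r}}.$$

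Each $\mathcal P_{\mathbf c_{j:r}}$ is an orthogonal projector, and the first is the identity. Thus $\mathcal M$ is self-adjoint, and

$$\mathcal M\mathbf c_i=\omega_i\mathbf c_i,\qquad\langle\mathbf y,\mathcal M\mathbf y\rangle\ge\omega_1\|\mathbf y\|^2\quad(\mathbf y\in\mathfrak J).\tag{2.1}$$

The next lemma takes the place of the scalar inequality $\omega_ix_i(2-x_i)\le\omega_i$.

**Lemma 1.** *For each $\mathbf x\in\Omega$, the element $\mathbf z=\mathcal P_{\mathbf x^{1/2}}\mathcal M(2\mathbf e-\mathbf x)$ satisfies $\lambda_k(\mathbf z)\le\omega_k$ for $k=1,\dots,r$.*

*Proof.* Let $\mathbf g_j=\mathcal P_{\mathbf x^{1/2}}\mathbf c_{j:r}$ and $\mathbf g_{r+1}=\mathbf 0$, so that $\mathbf g_1\succeq\dots\succeq\mathbf g_{r+1}$. By (J2),

$$\mathbf g_j^2=\mathcal P_{\mathbf g_j}\mathbf e=\mathcal P_{\mathbf x^{1/2}}\mathcal P_{\mathbf c_{j:r}}\mathcal P_{\mathbf x^{1/2}}\mathbf e=\mathcal P_{\mathbf x^{1/2}}\mathcal P_{\mathbf c_{j:r}}\mathbf x .$$

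Therefore $\mathbf z=\sum_j(\omega_j-\omega_{j-1})(2\mathbf g_j-\mathbf g_j^2)$. For $j\le k$ we use $2\mathbf g_j-\mathbf g_j^2=\mathbf e-(\mathbf e-\mathbf g_j)^2\preceq\mathbf e$. For $j>k$ we use $2\mathbf g_j-\mathbf g_j^2\preceq2\mathbf g_{k+1}$. Summing gives

$$\mathbf z\preceq\omega_k\mathbf e+2(\omega_r-\omega_k)\,\mathbf g_{k+1}.$$

By (J5), $\mathbf g_{k+1}\succeq\mathbf 0$ has $k$ zero eigenvalues. The $k$th smallest eigenvalue of the right side is thus $\omega_k$, and monotonicity (J4) finishes the proof. ∎

We also need the well-known scale invariance of $\lambda(\mathbf x,\mathbf s)$.

**Lemma 2** (cf. Proposition 21 of [11])**.** *If $\mathbf x\in\Omega$, $\mathbf s\in\mathfrak J$ and $\mathcal A\in\mathsf G$, then $\lambda(\mathcal A^t\mathbf x,\mathcal A^{-1}\mathbf s)=\lambda(\mathbf x,\mathbf s)$.*

*Proof.* The map $\mathcal Q=\mathcal P_{(\mathcal A^t\mathbf x)^{1/2}}\mathcal A^{-1}\mathcal P_{\mathbf x^{-1/2}}\in\mathsf G$ sends $\mathcal P_{\mathbf x^{1/2}}\mathbf s$ to $\mathcal P_{(\mathcal A^t\mathbf x)^{1/2}}\mathcal A^{-1}\mathbf s$. Since $\mathcal Q^t\mathbf e=\mathbf e$, (J3) shows that $\mathcal Q^t$ and its inverse $\mathcal Q$ preserve eigenvalues. ∎

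## 3. The target-following algorithm

### 3.1. Approximating weighted analytic centers

Fix a strictly feasible pair $(\mathbf x,\mathbf s)$ and a weight sequence $\omega$. Put $\lambda=\lambda(\mathbf x,\mathbf s)$ and $d_i=\sqrt{\lambda_i/\omega_i}$.

**Definition 1** (Scaling)**.** A *scaling* of $(\mathbf x,\mathbf s)$ for $\omega$ consists of a Jordan frame $\mathsf C$ and a map $\mathcal A\in\mathsf G$ such that

$$\mathcal A^t\mathbf x=\mathbf d\quad\text{and}\quad\mathcal A^{-1}\mathbf s=\mathcal M\mathbf d,\qquad\text{where }\mathbf d=\sum_id_i\mathbf c_i.\tag{3.1}$$

Scalings exist. Take a spectral decomposition $\mathcal P_{\mathbf x^{1/2}}\mathbf s=\sum_i\lambda_i\mathbf c_i$ and $\mathcal A=\mathcal P_{\mathbf x^{-1/2}}\mathcal P_{\mathbf d^{1/2}}$. Then (3.1) holds because $\lambda_i/d_i=\omega_id_i$.

Given a scaling, the search direction is defined by

$$\boldsymbol\Delta_{\mathbf x}\in\mathsf L,\qquad\boldsymbol\Delta_{\mathbf s}\in\mathsf L^\perp,\qquad\mathcal M\mathcal A^t\boldsymbol\Delta_{\mathbf x}+\mathcal A^{-1}\boldsymbol\Delta_{\mathbf s}=\mathcal M(\mathbf d^{-1}-\mathbf d),\tag{3.2}$$

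where $\mathsf L$ is the span of $\mathbf a_1,\dots,\mathbf a_m$. This system has a unique solution because $\mathcal A\mathcal M\mathcal A^t$ is positive definite. The *full step towards $\omega$* leads to $(\mathbf x^+,\mathbf s^+)=(\mathbf x+\boldsymbol\Delta_{\mathbf x},\mathbf s+\boldsymbol\Delta_{\mathbf s})$, which again satisfies the linear constraints.

The right side of (3.2) equals $\sum_i\sqrt{\omega_i/\lambda_i}\,(\omega_i-\lambda_i)\mathbf c_i$, so (3.2) is the system (3.6) of [3]. The scalings used there are those in which $\mathcal A$ is also triangular with respect to $\mathsf C$; see Section A.2. We make no use of that property.

*Proof of Proposition 1.* Put

$$\mathbf u=\tfrac12(\mathbf d^{-1}+\mathbf d),\qquad\mathbf p=\tfrac12(\mathbf d^{-1}-\mathbf d),\qquad\mathbf q=\mathcal A^t\boldsymbol\Delta_{\mathbf x}-\mathbf p .$$

The coefficients $u_i,p_i$ of $\mathbf u,\mathbf p$ in the frame $\mathsf C$ satisfy

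$$u_i\ge1,\qquad u_i^2-p_i^2=1,\qquad\sum_i\omega_ip_i^2=\chi/4 .$$

By (3.2), the scaled directions are $\mathcal A^t\boldsymbol\Delta_{\mathbf x}=\mathbf p+\mathbf q$ and $\mathcal A^{-1}\boldsymbol\Delta_{\mathbf s}=\mathcal M(\mathbf p-\mathbf q)$. So the scaled new pair is

$$\bar{\mathbf x}:=\mathcal A^t\mathbf x^+=\mathbf u+\mathbf q,\qquad\bar{\mathbf s}:=\mathcal A^{-1}\mathbf s^+=\mathcal M(\mathbf u-\mathbf q).$$

The orthogonality of the directions reads $\langle\mathbf q,\mathcal M\mathbf q\rangle=\langle\mathbf p,\mathcal M\mathbf p\rangle=\chi/4$. Hence $\|\mathbf q\|<1$ by (2.1), and so $\bar{\mathbf x}\in\Omega$ and $\bar{\mathbf x}\preceq\mathbf u+\mathbf e$. It also follows that

$$\langle\bar{\mathbf x},\bar{\mathbf s}\rangle=\langle\mathbf u,\mathcal M\mathbf u\rangle-\langle\mathbf p,\mathcal M\mathbf p\rangle=\sum_i\omega_i.\tag{3.3}$$

Since $\bar{\mathbf s}=\mathcal M(2\mathbf u-\bar{\mathbf x})$, we can write $\mathcal P_{\bar{\mathbf x}^{1/2}}\bar{\mathbf s}=\mathbf z+\mathbf h$ with

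$$\mathbf z=\mathcal P_{\bar{\mathbf x}^{1/2}}\mathcal M(2\mathbf e-\bar{\mathbf x}),\qquad\mathbf h=2\mathcal P_{\bar{\mathbf x}^{1/2}}\mathcal M(\mathbf u-\mathbf e).$$

As $\mathcal M(\mathbf u-\mathbf e)=\sum_i\omega_i(u_i-1)\mathbf c_i\succeq\mathbf 0$, we have $\mathbf h\succeq\mathbf 0$ and

$$\operatorname{tr}\mathbf h=2\langle\bar{\mathbf x},\mathcal M(\mathbf u-\mathbf e)\rangle\le2\langle\mathbf u+\mathbf e,\mathcal M(\mathbf u-\mathbf e)\rangle=2\sum_i\omega_i(u_i^2-1)=\chi/2 .$$

By Lemma 2, the entries of $\lambda^+:=\lambda(\mathbf x^+,\mathbf s^+)$ are the eigenvalues of $\mathbf z+\mathbf h$. Now

$$\lambda_i^+-\omega_i=\big[\lambda_i(\mathbf z+\mathbf h)-\lambda_i(\mathbf z)\big]-\big[\omega_i-\lambda_i(\mathbf z)\big].$$

The first bracket is nonnegative by (J4), and the second by Lemma 1. By (3.3) we have $\operatorname{tr}(\mathbf z+\mathbf h)=\sum_i\omega_i$, so each bracket sums over $i$ to $\operatorname{tr}\mathbf h$. Consequently

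$$\|\lambda^+-\omega\|_1\le2\operatorname{tr}\mathbf h\le\chi\qquad\text{and}\qquad\lambda_i^+\ge\omega_i-\chi/2>0 .$$

The last inequality shows that $\mathbf s^+\in\Omega$. ∎

### 3.2. Choice of targets

Following [3], the distance between weight sequences is measured by

$$d_F(\omega';\omega)=\sqrt{\frac1{\omega_1}\sum_{i=1}^r\frac{(\omega_i'-\omega_i)^2}{\omega_i}} .$$

A list $\omega^0,\dots,\omega^N$ of weight sequences is *admissible* if, for some $\delta\in(0,1)$, we have $d_F(\omega^k;\omega^{k-1})\le\delta$ for $k=1,\dots,N$.

**Algorithm 1** (cf. Algorithm 2 of [3])**.** The input is a strictly feasible pair $(\mathbf x^0,\mathbf s^0)$ and a weight sequence $\omega^{\rm out}$.

1. Choose an admissible list with $\omega^0=\lambda(\mathbf x^0,\mathbf s^0)$ and $\omega^N=\omega^{\rm out}$.
2. For $k=1,\dots,N$, choose a scaling of $(\mathbf x^{k-1},\mathbf s^{k-1})$ for $\omega^k$, and take the full step towards $\omega^k$ to obtain $(\mathbf x^k,\mathbf s^k)$.
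3. Return $(\mathbf x^N,\mathbf s^N)$.

*Remark 1.* Proposition 1 contains the quadratic convergence estimate [3, Proposition 1]. Suppose that $\gamma=d_F(\lambda;\omega)<(\sqrt5-1)/2$. Then $\lambda_i\ge(1-\gamma)\omega_i$, so $\chi\le\omega_1\gamma^2/(1-\gamma)<\omega_1$. The step is therefore strictly feasible, and

$$d_F(\lambda^+;\omega)\le\frac{\|\lambda^+-\omega\|_1}{\omega_1}\le\frac{\gamma^2}{1-\gamma}.$$

### 3.3. Analysis of algorithm

**Lemma 3.** *Let $0<\varepsilon\le\frac1{20}$, and let $\omega^0=\lambda(\mathbf x^0,\mathbf s^0),\omega^1,\dots,\omega^N$ be weight sequences whose square roots $t^k=\sqrt{\omega^k}$ satisfy*

$$\|t^k-t^{k-1}\|\le\varepsilon\,t^{k-1}_1\qquad(1\le k\le N).\tag{3.4}$$

*Then the list is admissible, all iterates of Algorithm 1 are strictly feasible, and*

$$\|\lambda(\mathbf x^k,\mathbf s^k)-\omega^k\|_1\le20\varepsilon^2\omega_1^k\qquad(0\le k\le N).$$

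*Proof.* Write $t=t^{k-1}$ and $t'=t^k$. By (3.4), $(1-\varepsilon)t_i\le t_i'\le(1+\varepsilon)t_i$. Admissibility follows from

$$d_F(\omega^k;\omega^{k-1})^2=t_1^{-2}\sum_i(t_i'-t_i)^2(1+t_i'/t_i)^2\le\varepsilon^2(2+\varepsilon)^2 .$$

The other claims hold for $k=0$. Assume them for $k-1$, and put $\lambda=\lambda(\mathbf x^{k-1},\mathbf s^{k-1})$ and $v=\sqrt\lambda$. Then

$$\|v-t\|\le\|\lambda-\omega^{k-1}\|_1/t_1\le20\varepsilon^2t_1\le\varepsilon t_1 .$$

Hence $\|t'-v\|\le2\varepsilon t_1$ and $t_i'/v_i\le(1+\varepsilon)/(1-\varepsilon)$. Using $(1-\varepsilon)^4\ge4/5$, we obtain

$$\chi(\lambda,\omega^k)=\sum_i(t_i'-v_i)^2\Big(1+\frac{t_i'}{v_i}\Big)^2\le\frac{16\varepsilon^2t_1^2}{(1-\varepsilon)^2}\le\frac{16\varepsilon^2\omega_1^k}{(1-\varepsilon)^4}\le20\varepsilon^2\omega^k_1 .$$

This is less than $2\omega_1^k$, so Proposition 1 completes the induction. ∎

## 4. Finding analytic centers

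It remains to join $\sqrt{\widehat\lambda}$ to $\sqrt{\widehat\mu}\,\mathbf 1$ by few steps satisfying (3.4). Along a line segment, we let the first coordinate run through a geometric progression.

**Lemma 4.** *Let $0<\varepsilon\le1$, let $v,w$ be weight sequences with $v_1\ne w_1$, and put $K=\|w-v\|/|w_1-v_1|$. There are weight sequences $v=t^0,t^1,\dots,t^n=w$ satisfying (3.4), with*

$$n=\Big\lceil\frac{2K}{\varepsilon}\Big|\log\frac{w_1}{v_1}\Big|\Big\rceil .$$

*Proof.* Put $\eta=\frac1n\log(w_1/v_1)$, and let $t^k$ be the point of the segment $[v,w]$ with first coordinate $v_1\exp(k\eta)$. It is a weight sequence by convexity. Since $K\ge1$, we have $|\eta|\le\varepsilon/(2K)\le1$. Therefore

$$\|t^k-t^{k-1}\|=K\,|\exp(\eta)-1|\,t_1^{k-1}\le2K|\eta|\,t_1^{k-1}\le\varepsilon\,t_1^{k-1}.\qquad∎$$

*Proof of Theorem 1.* Take $\varepsilon=\sqrt\beta/20$. We apply Lemma 4 to two segments, omitting either one if its endpoints coincide.

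The first segment runs from $v=\sqrt{\widehat\lambda}$ to $w=\sqrt\mu\,\mathbf 1$. Both vectors have squared norm $r\mu$. If $v\ne w$, it follows that $v_1<w_1$, and

$$\|w-v\|^2=2w_1\sum_i(w_1-v_i)\le2r\,w_1(w_1-v_1).$$

Since $w_1/v_1=\exp(L/2)$, this gives

$$K^2\le\frac{2r\,w_1}{w_1-v_1}=2r\Big(1+\frac1{\exp(L/2)-1}\Big)\le2r\Big(1+\frac2L\Big).$$

So the first segment takes $\lceil KL/\varepsilon\rceil\le1+\varepsilon^{-1}\sqrt{2rL(L+2)}$ steps.

The second segment runs from $\sqrt\mu\,\mathbf 1$ to $\sqrt{\widehat\mu}\,\mathbf 1$. Here $K=\sqrt r$, so it takes at most $1+\varepsilon^{-1}\sqrt r\,|\log(\mu/\widehat\mu)|$ steps. The two counts add up to (1.2).

Let $\omega^0,\dots,\omega^N$ be the entrywise squares of the points obtained. By Lemma 3, this list is admissible, the iterates are strictly feasible, and the output $(\mathbf x,\mathbf s)$ satisfies

$$\|\mathcal P_{\mathbf x^{1/2}}\mathbf s-\widehat\mu\mathbf e\|\le\|\lambda(\mathbf x,\mathbf s)-\widehat\mu\mathbf 1\|_1\le20\varepsilon^2\widehat\mu\le\beta\widehat\mu .\qquad∎$$

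*Remark 2.* Without the factor 4, the bound (1.3) would fail for admissible lists from $\widehat\lambda$ to $\widehat\mu\mathbf 1$. Take $\widehat\lambda=(1,\dots,1,1+\sqrt r)$ and $\widehat\mu=\mu=1+r^{-1/2}$. Then $\sqrt r\,L\le1$, so the bound would read $N=O(1)$.

On the other hand, the square roots of any admissible list satisfy $\|t^k-t^{k-1}\|\le t_1^{k-1}\le\|t^{k-1}\|/\sqrt r$. If $N\le\sqrt r$, every step therefore has length at most $(1+r^{-1/2})^N\sqrt\mu\le4$. The last coordinate must fall by at least $r^{1/4}-\sqrt2$. Hence $N\ge(r^{1/4}-\sqrt2)/4$, and this also holds if $N>\sqrt r$.

## 5. Conclusion

After a full step, the duality gap equals the sum of the target weights. An upper bound on each eigenvalue therefore controls the whole error, and such a bound follows from completing a square. With this observation, the rest of the proof of Chua's theorem concerns only vectors in $\mathbb R^r$. As in [3], the algorithm prescribes the eigenvalues of a target and leaves its Jordan frame free, which suffices for points of the central path.

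## References

[1] C. B. Chua. Target following algorithms for semidefinite programming. Research Report CORR 2006-10, University of Waterloo, 2006.

[2] C. B. Chua. T-algebras and linear optimization over symmetric cones. Research report, Nanyang Technological University, 2008.

[3] C. B. Chua. Target-following framework for symmetric cone programming. Research report, Nanyang Technological University, January 2011.

[4] M. E.-Nagy, Yu. Nesterov, and P. R. Rigó. Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658, 2026.

[5] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[6] M. S. Gowda, J. Tao, and M. Moldovan. Some inertia theorems in Euclidean Jordan algebras. *Linear Algebra Appl.*, 430:1992–2011, 2009.

[7] U. Hirzebruch. Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. *Math. Ann.*, 186:65–69, 1970.

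[8] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.*, 62:197–231, 1996.

[9] S. Mizuno. A new polynomial time method for a linear complementarity problem. *Math. Program.*, 56:31–43, 1992.

[10] Yu. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22:1–42, 1997.

[11] S. H. Schmieta and F. Alizadeh. Extension of primal-dual interior point algorithms to symmetric cones. *Math. Program.*, 96:409–438, 2003.

[12] J. F. Sturm and S. Zhang. On weighted centers for semidefinite programming. *Eur. J. Oper. Res.*, 126:391–407, 2000.

## Appendix A. Euclidean Jordan algebras

### A.1. Standard facts

Facts (J1)–(J3) are in Chapters I–IV of [5]. For real symmetric matrices, $\mathcal P_{\mathbf Y}\mathbf Z=\mathbf{YZY}$, and all five facts are textbook linear algebra.

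**(J1)** Every $\mathbf y\in\mathfrak J$ equals $\sum_i\lambda_i(\mathbf y)\mathbf c_i$ for some Jordan frame. Jordan frames are orthonormal and sum to $\mathbf e$, and $\operatorname{tr}\mathbf y=\langle\mathbf e,\mathbf y\rangle=\sum_i\lambda_i(\mathbf y)$. The cone $\Omega$ consists of the elements with positive eigenvalues. Its closure is the set of squares and is self-dual.

**(J2)** The operator $\mathcal P_{\mathbf y}:\mathbf z\mapsto2\mathbf y\circ(\mathbf y\circ\mathbf z)-\mathbf y^2\circ\mathbf z$ is self-adjoint, and $\mathcal P_{\mathbf y}\mathbf e=\mathbf y^2$. In particular, $\operatorname{tr}\mathcal P_{\mathbf x^{1/2}}\mathbf s=\langle\mathbf x,\mathbf s\rangle$. Moreover:

- If $\mathbf y=\sum_iy_i\mathbf c_i$ in a Jordan frame, then $\mathcal P_{\mathbf y}\mathbf c_i=y_i^2\mathbf c_i$.
- If $\mathbf y$ is idempotent, then $\mathcal P_{\mathbf y}$ is the orthogonal projector onto a subalgebra with identity $\mathbf y$.
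- If $\mathbf y\in\Omega$, then $\mathcal P_{\mathbf y}\in\mathsf G$ and $\mathcal P_{\mathbf y}^{-1}=\mathcal P_{\mathbf y^{-1}}$.
- If $\mathcal A\in\mathsf G$, then $\mathcal P_{\mathcal A\mathbf y}=\mathcal A\mathcal P_{\mathbf y}\mathcal A^t$ for $\mathbf y\in\mathfrak J$, and $(\mathcal A^t\mathbf y)^{-1}=\mathcal A^{-1}\mathbf y^{-1}$ for $\mathbf y\in\Omega$.

**(J3)** The group $\mathsf G$ is closed under adjoints. A member of $\mathsf G$ that fixes $\mathbf e$ is an orthogonal automorphism of $\mathfrak J$, and so preserves Jordan frames and eigenvalues.

**(J4)** (Monotonicity.) If $\mathbf y\preceq\mathbf z$, then $\lambda_i(\mathbf y)\le\lambda_i(\mathbf z)$ for all $i$. This is immediate from the min-max theorem of [7].

**(J5)** (Invariance of rank.) If $\mathbf y\in\Omega$ and $\mathbf z\succeq\mathbf 0$, then $\mathcal P_{\mathbf y}\mathbf z$ and $\mathbf z$ have the same number of zero eigenvalues; see [5, Section IV.3] or [6].

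Where the sources treat only simple algebras, the general statement follows by applying them to each simple ideal. For (J4), note also that sorting preserves entrywise inequalities between vectors.

### A.2. Triangular scalings

This section is not needed for the proof of Theorem 1. It confirms, without using the lemmas of [3], that the steps prescribed there exist and are steps of Algorithm 1.

Let $\mathsf T_{\mathsf C}\subset\mathsf G$ be the group of $\mathsf C$-triangular automorphisms. We use the following properties from [5, Section VI.3, in particular Theorem VI.3.6]. The group is connected, and its members preserve each subalgebra $\mathfrak J_i=\mathcal P_{\mathbf c_{i:r}}\mathfrak J$. Both $\mathsf T_{\mathsf C}$ and the group of its adjoints act simply transitively on $\Omega$. Every member of $\mathsf G$ factors as $\mathcal Q\mathcal B$, with $\mathcal B\in\mathsf T_{\mathsf C}$ and $\mathcal Q\mathbf e=\mathbf e$.

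In the notation of Section 3.1, and with $\lambda_0=0$, Chua selects a frame $\mathsf C$ and a map $\mathcal A\in\mathsf T_{\mathsf C}$ such that

$$\mathbf s=\sum_i(\lambda_i-\lambda_{i-1})(\mathcal P_{\mathbf c_{i:r}}\mathbf x)^{-1},\tag{A.1}$$

$$\mathbf s=\mathcal A\mathcal P_{\mathbf t}\mathcal A^t\mathbf x,\qquad\text{where }\mathbf t=\sum_i\sqrt{\omega_i}\,\mathbf c_i.\tag{A.2}$$

The $i$th inverse in (A.1) is taken in $\mathfrak J_i$.

**Lemma A.1.** *These pairs $(\mathsf C,\mathcal A)$ are exactly the scalings with $\mathcal A\in\mathsf T_{\mathsf C}$, and at least one exists.*

*Proof.* For any frame $\mathsf C$, let $\mathcal A_{\mathsf C}$ be the unique member of $\mathsf T_{\mathsf C}$ with $\mathcal A_{\mathsf C}^t\mathbf x=\mathbf d$. Its restriction $\mathcal A_i$ to $\mathfrak J_i$ satisfies $\mathcal A_i^t\mathcal P_{\mathbf c_{i:r}}\mathbf x=\mathcal P_{\mathbf c_{i:r}}\mathbf d$. Inverting in $\mathfrak J_i$ gives $(\mathcal P_{\mathbf c_{i:r}}\mathbf x)^{-1}=\mathcal A_{\mathsf C}\sum_{j\ge i}d_j^{-1}\mathbf c_j$. The right side of (A.1) is therefore

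$$\mathcal A_{\mathsf C}\sum_j\lambda_jd_j^{-1}\mathbf c_j=\mathcal A_{\mathsf C}\mathcal M\mathbf d .$$

Thus (A.1) holds if and only if $(\mathsf C,\mathcal A_{\mathsf C})$ is a scaling.

In that case $\mathcal A_{\mathsf C}$ solves (A.2), since $\mathcal P_{\mathbf t}\mathbf d=\mathcal M\mathbf d$. It is the only solution in $\mathsf T_{\mathsf C}$. Indeed, (A.2) says that $\mathcal A\mathbf t$ is the unique $\mathbf y\in\Omega$ with $\mathcal P_{\mathbf y}\mathbf x=\mathbf s$ (see [10]), and $\mathcal A\mathbf t$ determines $\mathcal A$.

For existence, take any scaling $(\mathsf C,\mathcal A)$ and factor $\mathcal A=\mathcal Q\mathcal B$ as above. Applying $\mathcal Q$ to (3.1) shows that $(\mathcal Q\mathsf C,\mathcal A\mathcal Q^{-1})$ is a scaling, and $\mathcal A\mathcal Q^{-1}=\mathcal Q\mathcal B\mathcal Q^{-1}$ lies in $\mathsf T_{\mathcal Q\mathsf C}$. ∎
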